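# Anchor and Repair: The Gradient Complexity of Exact Unlearning for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex learning on a dataset that changes by insertions and deletions. After every edit, the learner's state must be distributed exactly as if it had been trained from scratch. At the optimal statistical accuracy, earlier methods need polynomially many gradients per edit, and it was open how many are necessary.

We answer this question. Let $n$ be the dataset size, $N\le n$ the number of samples that stochastic gradient descent (SGD) needs for the target accuracy, and $\kappa$ the effective condition number. The optimal dimension-free amortized cost of an edit is $\tilde\Theta(N\min\{\kappa,N\}/n)$. At the optimal statistical accuracy, our algorithm, Anchor&Repair, uses $O(\kappa\log^2 n)$ gradients per edit for smooth strongly convex losses. For smooth convex losses it uses $O(\sqrt n)$, which is optimal up to a constant. For nonsmooth losses, retraining is optimal. The lower bound also holds for approximate unlearning with unlimited memory.

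## 1 Introduction

The problem of *machine unlearning* is to remove a record from a trained model at a cost well below that of retraining [Cao and Yang, 2015; Ginart et al., 2019]. Its strictest form is *exact* unlearning: the model, and everything stored with it, must have the distribution it would have had without the record.

We consider exact unlearning for general convex losses. A typical example is a service that maintains a regression model while users join and leave. A single SGD run is expensive to edit, because changing one sample moves every later iterate. The best general methods known to us avoid this by subsampling or by adding noise [Ullah et al., 2021; Ullah and Arora, 2023]. At the optimal statistical accuracy in dimension $d$, they use $\tilde O(\min\{n,\sqrt{nd}\})$ gradients per deletion on smooth losses. They thus save nothing when $d\ge n$, and leave open whether any method can.

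We make three contributions.

**(i) Exact unlearning without noise:** Anchor&Repair (Section 5) trains a chain of increasingly accurate models, called anchors. It rests on two facts.

*(a) Coarse anchors depend on few points,* so an edit rarely changes them.

*(b) Fine anchors need few gradients,* so they are cheap to repair.

The expected cost of an edit is $\tilde O(N\min\{\kappa,N\}/n)$ in every dimension. Training costs $O(N)$, as for SGD.

**(ii) A matching lower bound:** Every randomized first-order method needs $\Omega(N\min\{\kappa,N\})$ gradients to train and then serve $n$ deletions (Theorem 3). This holds even if only the published model has to forget, and only approximately.

**(iii) The cost of statistically optimal unlearning:** Taking $N\asymp n$ gives the following amortized costs per edit.

| Losses | Earlier upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
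| Smooth, strongly convex, $\kappa\le n$ | polynomial in $n$ | $O(\kappa\log^2 n)$ | $\Omega(\kappa)$ |
| Smooth, convex | $\tilde O(\min\{n,\sqrt{nd}\})$ | $O(\sqrt n)$ | $\Omega(\sqrt n)$ |
| Lipschitz, convex | $O(n)$ | $O(n)$ | $\Omega(n)$ |

The lower bounds assume that $\kappa$ and $N$ exceed a universal constant, and use dimension polynomial in $n$.

## 2 Related Work

The closest work is on exact unlearning for convex losses. Ullah et al. [2021] couple the randomness of two training runs and retrain when the coupling fails. For subsampled SGD this costs $O(N^2/n)$ per edit. For smooth convex losses, Ullah and Arora [2023] obtain excess population risk $\tilde O(n^{-1/2}+\sqrt d/(n\rho))$ with $\tilde O(\rho n)$ gradients per deletion. Accuracy $\varepsilon\gtrsim n^{-1/2}$ therefore costs them $\tilde O(\sqrt d/\varepsilon)$. Our cost is $O(1/(n\varepsilon^3))$, which is $O(1/\varepsilon)$ throughout this range. Sharding [Bourtoule et al., 2021] is also exact, but the usual guarantee for averaging shards requires extra smoothness and shards of size at least $\sqrt n$ [Zhang et al., 2013].

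Approximate unlearning usually hides the deleted point with noise [Guo et al., 2020; Neel et al., 2021; Sekhari et al., 2021]. The lower bounds closest to ours restrict the method. Ullah et al. [2021] bound the accuracy of algorithms that are stable in total variation, and Van Waerebeke et al. [2025] bound the time of methods without access to the deleted data. Maintaining a minimizer with no duty to forget is studied by Jiang et al. [2023] and Mavrothalassitis et al. [2024].

Our algorithm is built from known parts. Its inner loop is SVRG with an estimated anchor gradient [Johnson and Zhang, 2013; Xiao and Zhang, 2014; Frostig et al., 2015]. That estimate telescopes as in multilevel Monte Carlo [Giles, 2008] and nested variance reduction [Zhou et al., 2018]. Samples are maintained by reservoir sampling [Vitter, 1985], as in Neel et al. [2021] and Ullah et al. [2021]. Recomputing only what an edit affects is change propagation [Acar et al., 2004]. Our contribution is to arrange these parts so that a typical sample affects very few gradient evaluations.

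The lower bound uses random rotations, a standard device in oracle complexity [Woodworth and Srebro, 2016]. It also uses the principle behind tracing attacks: an accurate estimate of a high-dimensional mean must involve many samples [Dwork et al., 2015].

## 3 Problem Setting and Model

### 3.1 Data model

A dataset $S$ is a finite set of identifiers, each carrying a point $z$. An *edit* inserts or deletes one point. A *stream* is a sequence $S_0,S_1,\dots$ in which consecutive datasets differ by one edit.

**Assumption 1.** The stream is chosen independently of the learner's randomness, and $|S_t|\ge n$ for all $t$.

### 3.2 Loss function model

Models lie in a closed convex set $\mathcal W\subset\mathbb R^d$ of diameter at most $D$. The *objective* $F$ is the empirical risk $F_S(w)=|S|^{-1}\sum_{z\in S}f(w;z)$ or, where stated, the population risk $\mathbb E_{z\sim P}f(w;z)$.

**Assumption 2.** Each $f(\cdot;z)$ is convex and $L$-smooth on $\mathbb R^d$, and $\|\nabla f(w;z)\|\le G$ on $\mathcal W$. The objective is $\mu$-strongly convex on $\mathcal W$. Here $\mu\ge0$ and $L\ge\max\{\mu,G/D\}$.

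We allow $L=\infty$, with subgradients in place of gradients. An *oracle call* returns the value and gradient of one loss at one point. The *cost* of a procedure is its number of calls. A point may be queried while its deletion is being processed.

## 4 Problem Formulation

A *scheme* consists of two randomized procedures. $\mathrm{Learn}(S)$ returns a state that contains a model in $\mathcal W$. $\mathrm{Update}$ maps a state and an edit to a new state. Let $\hat w_t$ be the model after $t$ edits. The scheme is *$\varepsilon$-accurate* if
$$\mathbb E F_{S_t}(\hat w_t)-\min_{\mathcal W}F_{S_t}\le\varepsilon$$
for every stream and every $t$.

**Definition 1.** A scheme is *exact* if, for every stream and every $t$, its entire state after $t$ edits has the law of $\mathrm{Learn}(S_t)$.

Our algorithm is exact. Our lower bound needs only the following weaker property.

**Definition 2.** A scheme is *$(\alpha,\delta)$-forgetting* if there is a probability kernel $S\mapsto\nu_S$ from datasets to $\mathcal W$ such that
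$$\Pr(\hat w_t\in E)\le e^\alpha\nu_{S_t}(E)+\delta$$
for every stream, every $t$ and every measurable $E$.

Exact schemes are $(0,0)$-forgetting. All our bounds are stated in terms of
$$\mu_\varepsilon=\max\Big\{\mu,\frac{\varepsilon}{D^2}\Big\},\qquad N=\frac{G^2}{\mu_\varepsilon\varepsilon},\qquad\kappa=\frac L{\mu_\varepsilon}.$$
We assume $N\ge1$, which implies $\kappa\ge1$. When $\mu=0$, we have $N=G^2D^2/\varepsilon^2$ and $\kappa=LD^2/\varepsilon$.

Our algorithm reads the data through $M$ *slots*, each holding a point of $S$.

**Proposition 1.** The slots can be maintained as a uniform sample from the current dataset, drawn with replacement, so that an edit changes each slot with probability at most $1/n$. If $M\le n$, the same holds without replacement.

*Proof.* Let the edit take $S$ to $S'$. With replacement, a deletion redraws from $S'$ every slot that held the deleted point. An insertion overwrites each slot independently with probability $1/|S'|$.

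Without replacement, a deletion refills the affected slot, if there is one, with a uniformly chosen unused point. An insertion overwrites one uniformly chosen slot with probability $M/|S'|$.

In each case the new sample is uniform, and a given slot changes with probability $1/\max\{|S|,|S'|\}$. ∎

## 5 Algorithm

**Warming up: SGD on slots.** Run SGD on $\lceil2N\rceil$ slots and rerun it whenever a slot changes. This costs $O(N^2/n)$ per edit, and it is what Anchor&Repair does when $\kappa\ge N$. From now on let $\kappa<N$. *To do better, a typical slot must affect only a few oracle calls.*

**Coarse anchors depend on few slots.** We build anchors $w_0,\dots,w_K$, where $w_k$ has expected error at most $\varepsilon_k=2^{-k}G^2/L$. Define
$$K=\Big\lceil\log_2\frac N\kappa\Big\rceil,\quad \mu_k=\max\Big\{\mu,\frac{\varepsilon_k}{D^2}\Big\},\quad\kappa_k=\frac L{\mu_k},\quad N_k=\frac{G^2}{\mu_k\varepsilon_k}=2^k\kappa_k.$$
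Then $\varepsilon/2<\varepsilon_K\le\varepsilon$. Anchor $w_k$ is computed in stage $k$, and it depends on $O(N_k)$ slots. *An edit changes it with probability $O(N_k/n)$.*

**Fine anchors need few gradients.** Stage $k$ starts from $w_{k-1}$ and needs an estimate of $\nabla F(w_{k-1})$. Averaging $N_k$ gradients at $w_{k-1}$ would make that anchor expensive to change. We instead write
$$\nabla F(w_{k-1})=\sum_{j=0}^{k-1}\mathbb E_z\,h_j(z),$$
where $h_0(z)=\nabla f(w_0;z)$ and $h_j(z)=\nabla f(w_j;z)-\nabla f(w_{j-1};z)$ for $j\ge1$. The variance of $h_j$ is $O(G^22^{-j})$, so later terms need smaller batches. *Over the whole run, only $\tilde O(2^{-k}N)$ calls are made at points that depend on stage $k$.*

**The two effects balance.** The chance of having to redo stage $k$, times the cost of doing so, is
$$O(N_k/n)\cdot\tilde O(2^{-k}N)=\tilde O(\kappa_kN/n).$$
*No stage contributes more than $\tilde O(\kappa N/n)$ to the cost of an edit.*

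**Parameters.** Let $\eta=1/(64L)$ and $T_0=\lceil2N_0\rceil$. For $0\le j<k\le K$, let
$$T_k=\lceil640\kappa_k\rceil,\qquad\omega_{j,k}=\min\{(j+1)^2,(k-j)^2,K\},\qquad b_{j,k}=\lceil960\,\omega_{j,k}2^{-j}N_k\rceil.$$
Stage $k$ owns $T_k$ *step slots* and, for each $j<k$, a *batch* $(j,k)$ of $b_{j,k}$ slots. No slot is shared. The state consists of the slots, the anchors and the batch sums $H_{j,k}$. Apart from the slots, this is $O(K^2)$ vectors.

> **Algorithm 1 (Learn).**
> 1. Fill the slots from $S$.
> 2. *Stage 0.* Obtain $w_0$ by projected SGD on $T_0$ step slots (Fact 2).
> 3. *Stage $k=1,\dots,K$.*
>    - For each $j<k$, set $H_{j,k}=\sum_{z\in\text{batch }(j,k)}h_j(z)$.
>    - Set $g_k=\sum_{j<k}H_{j,k}/b_{j,k}$ and $u_0=w_{k-1}$.
>    - For $t=0,\dots,T_k-1$, with $z_t$ the next step slot, set
>    $$u_{t+1}=\Pi_{\mathcal W}\big(u_t-\eta[\nabla f(u_t;z_t)-\nabla f(u_0;z_t)+g_k]\big).$$
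>    - Set $w_k=T_k^{-1}\sum_{t=1}^{T_k}u_t$.
> 4. Publish $w_K$.

> **Algorithm 2 (Update).**
> 1. Update the slots by Proposition 1. If none changes, stop.
> 2. Let $k_0$ be the first stage with a changed slot.
> 3. For each changed slot in a batch $(j,k)$ with $j<k_0$, add $h_j(z_{\rm new})-h_j(z_{\rm old})$ to $H_{j,k}$.
> 4. Rerun stages $k_0,\dots,K$, reusing every $H_{j,k}$ with $j<k_0$.

## 6 Theoretical Results

The proofs are in the Appendix. All hidden constants are universal.

### 6.1 The last anchor is as accurate as SGD

**Theorem 1.** Suppose the slots are i.i.d. from a distribution whose risk $F$ satisfies Assumption 2. Then the model $\hat w$ published by Anchor&Repair satisfies
$$\mathbb EF(\hat w)-\min_{\mathcal W}F\le\varepsilon.$$
The number of slots and the cost of training are both $O(N)$.

Sampling with replacement therefore gives an $\varepsilon$-accurate scheme.

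### 6.2 Repairs are exact and cheap

Let $\Lambda=1$ if $\mu=0$ or $\kappa\ge N$, and let $\Lambda=(1+\log_2(N/\kappa))^2$ otherwise.

**Theorem 2.** Anchor&Repair is exact. The expected cost of each edit is
$$O\Big(\frac{N\min\{\kappa,N\}}{n}\,\Lambda\Big).$$

### 6.3 Forgetting forces new queries

**Theorem 3.** There is a universal constant $c>0$ with the following property. Suppose that $\min\{\kappa,N\}\ge1/c$, $N\le n$ and $\delta\le cN/n$. Then there is a domain of dimension $O(n^9)$ on which every $\varepsilon$-accurate, $(1,\delta)$-forgetting scheme has expected cost at least
$$c\,N\min\{\kappa,N\}$$
on some stream of $n$ deletions, training included. The initial dataset has at most $4n$ points, and every loss is $\mu$-strongly convex. The scheme may store anything and may keep querying deleted points.

In the hard instance, the model must contain about $\min\{\kappa,N\}$ differently rotated copies of a mean. Each copy must involve $\Omega(N)$ surviving points and no deleted ones. Over the stream, each copy therefore moves through $\Omega(N)$ linearly independent directions. One call reveals at most two directions of one rotation.

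### 6.4 Putting it together: the cost of an edit

In the range of Theorem 3, the three theorems show that the optimal dimension-free amortized cost is $N\min\{\kappa,N\}/n$, up to a factor $O(\Lambda)$. The same holds for population risk.

**Corollary 1.**

(a) Suppose the current points are i.i.d. from $P$. For a universal constant $C$, Anchor&Repair without replacement attains any expected excess population risk
$$\varepsilon\ge C\min\Big\{\frac{GD}{\sqrt n},\frac{G^2}{\mu n}\Big\}$$
at the cost given in Theorem 2.

(b) Let $\kappa$ and $N$ be as in Theorem 3. Suppose an exact scheme has expected excess population risk at most $\varepsilon$ on $n$ i.i.d. points, for every $P$ satisfying Assumption 2. On streams of datasets with $n-1$ or $n$ points, let its expected cost be at most $\tau$ for training and at most $u$ per edit, in every dimension. Then
$$\tau+2nu\ge cN\min\{\kappa,N\}.$$

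**Remark 1 (What remains open).** The factor $\Lambda$ separates our bounds for smooth strongly convex losses. The lower bound does not cover low dimension, or empirical accuracy beyond the statistical limit ($N>n$). The upper bound does not cover edits chosen after seeing published models [Gupta et al., 2021].

## A Standard Facts from Convex Optimization

Let $w^*$ minimize $F$ over $\mathcal W$, and write $\Delta(w)=F(w)-F(w^*)$.

**Fact 1** [Nesterov, 2004, Theorem 2.1.5]. If $f$ is convex and $L$-smooth on $\mathbb R^d$, then
$$\|\nabla f(w)-\nabla f(w')\|^2\le2L\big(f(w)-f(w')-\langle\nabla f(w'),w-w'\rangle\big).$$

**Fact 2** [Nemirovski et al., 2009; Lacoste-Julien et al., 2012]. Take $T$ steps of projected SGD with unbiased subgradients of norm at most $G$. Suitable deterministic step sizes and averaging weights give $\mathbb E\Delta\le GD/\sqrt T$. If $\mu>0$, another such choice gives $\mathbb E\Delta\le2G^2/(\mu(T+1))$.

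We always use the better of the two choices. Thus $\lceil2N\rceil$ steps give error $\varepsilon$, and $T_0$ steps give error $\varepsilon_0$.

Apply Fact 1 with $w'=w^*$, average over $z$, and use $\langle\nabla F(w^*),w-w^*\rangle\ge0$. This gives $\mathbb E_z\|\nabla f(w;z)-\nabla f(w^*;z)\|^2\le2L\Delta(w)$. Hence, for $w,w'\in\mathcal W$,
$$\mathbb E_z\|\nabla f(w;z)-\nabla f(w';z)\|^2\le4L\big(\Delta(w)+\Delta(w')\big).\tag{1}$$
We also have, for $w\in\mathcal W$,
$$\mu_k\|w-w^*\|^2\le2\Delta(w)+\varepsilon_k.\tag{2}$$
This follows from strong convexity if $\mu_k=\mu$, and from the diameter bound otherwise.

## B Accuracy of the Anchors

If $\kappa\ge N$, Theorems 1 and 2 follow directly from Fact 2 and Proposition 1. In this appendix and the next, assume $\kappa<N$. The definitions and $L\ge\max\{\mu,G/D\}$ give
$$1\le\kappa_0\le\dots\le\kappa_K\le2\kappa,\qquad\sum_{k=0}^KN_k\le2N_K\le8N.\tag{3}$$

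**Lemma 1.** Let $k\ge1$, and suppose $\mathbb E\Delta(w_j)\le\varepsilon_j$ for all $j<k$. Then $e=g_k-\nabla F(w_{k-1})$ satisfies $\mathbb E\|e\|^2\le\mu_k\varepsilon_k/16$.

*Proof.* Condition on the earlier stages. The batches of stage $k$ are independent, and their expected averages telescope to $\nabla F(w_{k-1})$. For a fresh $z$ and $j\ge1$, inequality (1) gives
$$\mathbb E\|h_j(z)\|^2\le4L(\varepsilon_j+\varepsilon_{j-1})=12G^22^{-j}.$$
The final bound also holds for $j=0$. Therefore
$$\mathbb E\|e\|^2\le\sum_{j<k}\frac{12G^22^{-j}}{b_{j,k}}\le\frac{\mu_k\varepsilon_k}{80}\sum_{j<k}\frac1{\omega_{j,k}}.$$
The last sum is at most $\pi^2/6+\pi^2/6+1<5$. ∎

**Lemma 2.** Under the hypothesis of Lemma 1, $\mathbb E\Delta(w_k)\le\varepsilon_k$.

*Proof.* Write the step direction as $v_t=\nabla F(u_t)+\xi_t+e$. Given the batches and all earlier steps, $\xi_t$ has mean zero. By (1), its conditional second moment is at most $4L(\Delta(u_t)+\Delta(u_0))$.

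Let $r_t=\|u_t-w^*\|$. Optimality of the projection gives
$$\langle v_t,u_{t+1}-w^*\rangle\le\frac{r_t^2-r_{t+1}^2-\|u_{t+1}-u_t\|^2}{2\eta}.$$
Smoothness and convexity give
$$\Delta(u_{t+1})\le\langle\nabla F(u_t),u_{t+1}-w^*\rangle+\frac L2\|u_{t+1}-u_t\|^2.$$
Combine these with $-\langle\xi_t,u_{t+1}-u_t\rangle\le\eta\|\xi_t\|^2+\|u_{t+1}-u_t\|^2/(4\eta)$. Since $1/(4\eta)\ge L/2$,
$$\Delta(u_{t+1})\le32L(r_t^2-r_{t+1}^2)+\eta\|\xi_t\|^2-\langle\xi_t,u_t-w^*\rangle+\|e\|r_{t+1}.\tag{4}$$
By Young's inequality and (2),
$$\|e\|r_{t+1}\le\frac{4\|e\|^2}{\mu_k}+\frac{\mu_kr_{t+1}^2}{16}\le\frac{4\|e\|^2}{\mu_k}+\frac{\Delta(u_{t+1})}8+\frac{\varepsilon_k}{16}.$$

Let $\bar\Delta=T_k^{-1}\sum_{t=1}^{T_k}\mathbb E\Delta(u_t)$. We have $\mathbb E\Delta(u_0)\le2\varepsilon_k$, so $\mathbb Er_0^2\le5\varepsilon_k/\mu_k$ by (2). Take expectations in (4), average over $t$, and apply Lemma 1:
$$\bar\Delta\le\frac{160\kappa_k\varepsilon_k}{T_k}+\frac{\bar\Delta+4\varepsilon_k}{16}+\frac{\varepsilon_k}4+\frac{\bar\Delta}8+\frac{\varepsilon_k}{16}\le\frac{3}{16}\bar\Delta+\frac{13}{16}\varepsilon_k.$$
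Thus $\bar\Delta\le\varepsilon_k$, and Jensen's inequality finishes the proof. ∎

**Proof of Theorem 1.** Fact 2 gives $\mathbb E\Delta(w_0)\le\varepsilon_0$. Induction with Lemma 2 gives $\mathbb E\Delta(w_K)\le\varepsilon_K\le\varepsilon$.

By (3), rounding up changes $T_k$ and $b_{j,k}$ by at most a constant factor. The number of slots in stage $k$ is therefore
$$M_k=O\Big(\kappa_k+N_k\sum_{j\ge0}(j+1)^22^{-j}\Big)=O(N_k).\tag{5}$$
These sum to $O(N)$ by (3). Training makes at most two calls per slot. ∎

## C Exactness and Cost of a Repair

**Proof of Theorem 2.** The anchors and batch sums are deterministic functions of the slots. Stages before $k_0$ have no changed slot, so $w_j$ and $h_j$ are unchanged for $j<k_0$. Step 3 of Algorithm 2 therefore gives the correct $H_{j,k}$ for $j<k_0$, and step 4 recomputes everything else. The new state is what Algorithm 1 would compute from the new slots. By Proposition 1, the scheme is exact.

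Step 3 costs at most four calls per changed slot, which is $O(N/n)$ in expectation.

Suppose $k_0=k$, and put $\bar\omega_k=\min\{(K-k+1)^2,K\}$. Every batch $(j,k')$ recomputed in step 4 has $j\ge k$, so $\omega_{j,k'}\le\bar\omega_k$. Also $\kappa_{k'}\le2^{-k}N_{k'}$ for $k'\ge k$. Hence step 4 costs at most
$$2\sum_{k'\ge k}\Big(T_{k'}+\sum_{j=k}^{k'-1}b_{j,k'}\Big)=O\Big(\bar\omega_k2^{-k}\sum_{k'\ge k}N_{k'}\Big)=O(\bar\omega_k2^{-k}N).$$
By Proposition 1 and (5), $\Pr(k_0=k)\le M_k/n=O(2^k\kappa_k/n)$. The expected cost is thus
$$O\Big(\frac Nn\sum_{k=0}^K\kappa_k\bar\omega_k\Big).$$
In general, the sum is at most $2\kappa K(K+1)$. If $\mu=0$, then $\kappa_k=2^{k-K}\kappa_K$, and the sum is at most $2\kappa\sum_{i\ge0}(i+1)^22^{-i}=O(\kappa)$. ∎

## D The Lower Bound

### D.1 A random instance

Set
$$B=\lfloor10^{-8}N\rfloor,\qquad m=\lfloor10^{-8}\min\{\kappa,N\}\rfloor,\qquad\lambda=800\varepsilon,\qquad R^2=\frac{\varepsilon}{8\mu_\varepsilon},$$
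$$\gamma=\frac1{8n},\qquad\zeta=\frac{\gamma^2}{4n},\qquad d_0=2n+\lceil5n^2/\zeta^2\rceil=O(n^8).$$
For small enough $c$, we have $1\le m\le B\le n$, $B\ge512$ and $\delta\le B/(512n)$.

A model is $w=(x,y_1,\dots,y_m)$, with each block in $\mathbb R^{d_0}$. Let $\mathcal W$ be the product of the unit balls. We use the norm
$$\|w\|^2=R^2\Big(\|x\|^2+\frac1m\sum_i\|y_i\|^2\Big),$$
which is the standard Euclidean norm after rescaling coordinates.

Fix $2n$ vectors in $\mathbb R^{d_0}$ with Gram matrix $\frac12(BI+\mathbf 1\mathbf 1^\top)$. Apply a Haar-random orthogonal map to obtain $a_1,\dots,a_{2n}$. For all coefficient vectors $\theta$,
$$\Big\|\sum_s\theta_sa_s\Big\|^2\ge\frac B2\|\theta\|^2\ge\|\theta\|^2.\tag{6}$$
Independently draw Haar-random orthogonal matrices $U_1,\dots,U_m$. The initial dataset has two kinds of points.

- For each $s\le2n$, there is one *signal* point with loss $\frac\lambda2\|x-a_s\|^2+\frac\mu2\|w\|^2$.
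- For each $i\le m$, there are $\lceil n/m\rceil$ *relay* points with loss $\frac\lambda2\|y_i-U_ix\|^2+\frac\mu2\|w\|^2$.

Let $I_t$ be the set of signal points left after $t$ deletions. For $t=0,\dots,n-1$, the next deleted point $s_t$ is uniform on $I_t$.

**Lemma 3.** The instance satisfies Assumption 2, the diameter of $\mathcal W$ is at most $D$, and $\frac\mu2\|w\|^2\le\varepsilon/8$ on $\mathcal W$.

*Proof.* On $\mathcal W$ we have $\|w\|^2\le2R^2=\varepsilon/(4\mu_\varepsilon)\le D^2/4$. This gives the last two claims.

Every loss is $\mu$-strongly convex. The linear maps $w\mapsto x$ and $w\mapsto y_i-U_ix$ have norms at most $1/R$ and $\sqrt{2m}/R$. Every loss is therefore smooth with constant
$$2m\lambda/R^2+\mu\le12801\,m\mu_\varepsilon\le L.$$
On $\mathcal W$ we have $\|x-a_s\|\le2\sqrt B$ and $\|y_i-U_ix\|\le2$. Using $\mu_\varepsilon\varepsilon=G^2/N$, every gradient has norm at most
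$$\frac{3\lambda\sqrt B}{R}+\sqrt2\,\mu R\le2400\sqrt{\frac{8B}N}\;G+\frac G{2\sqrt N}\le G.\qquad∎$$

Fix an $\varepsilon$-accurate, $(1,\delta)$-forgetting scheme that halts almost surely. Probabilities below are over the instance, the deletions and the scheme. We use the following notation.

- $y_{i,t}$ is block $y_i$ of $\hat w_t$, and $p_{i,t}=U_i^\top y_{i,t}$. Thus $\|p_{i,t}\|\le1$.
- $A_t=\mathrm{span}\{a_s:s\in I_t\}$, and $P_V$ is the orthogonal projection onto a subspace $V$.
- $\theta^{i,t}\in\mathbb R^{2n}$ is the coefficient vector of $P_{A_t}p_{i,t}$ in the basis $(a_s)$. It vanishes outside $I_t$.

For $t<n$, call $(i,t)$ a *pivot* if $|\theta^{i,t}_{s_t}|\ge\gamma$.

### D.2 Accuracy implies many pivots

**Lemma 4.** The expected number of pivots is at least $mB/128$.

*Proof.* Let $\bar a_t$ be the mean of the surviving signal vectors. For every $s\in I_t$,
$$\langle a_s,\bar a_t\rangle=\|\bar a_t\|^2=\tfrac12(1+B/|I_t|)\in[\tfrac12,1].\tag{7}$$
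Without the regularizer, the objective is minimized at $x=\bar a_t$, $y_i=U_i\bar a_t$, which lies in $\mathcal W$. Each kind of point makes up at least a third of the dataset. With $x_t$ the first block of $\hat w_t$, the unregularized error of $\hat w_t$ is therefore at least
$$\frac\lambda6\Big(\|x_t-\bar a_t\|^2+\frac1m\sum_i\|p_{i,t}-x_t\|^2\Big)\ge\frac{\lambda}{12m}\sum_i\|p_{i,t}-\bar a_t\|^2.$$
By accuracy and Lemma 3, this error has expectation at most $9\varepsilon/8$. Hence $\frac1m\sum_i\mathbb E\|p_{i,t}-\bar a_t\|^2\le1/32$. By Markov's inequality,
$$\sum_i\Pr\big(\|p_{i,t}-\bar a_t\|\le\tfrac14\big)\ge m/2.$$

Suppose $\|p_{i,t}-\bar a_t\|\le1/4$, and write $\theta=\theta^{i,t}$. By (7),
$$\sum_s\theta_s=\frac{\langle p_{i,t},\bar a_t\rangle}{\|\bar a_t\|^2}\ge1-\frac{\sqrt2}4>\frac12.$$
Coordinates with $|\theta_s|<\gamma$ contribute at most $2n\gamma=1/4$ to this sum. By (6), $\|\theta\|^2\le2/B$. Cauchy–Schwarz then shows that at least $B/32$ coordinates satisfy $|\theta_s|\ge\gamma$.

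Given the instance and the past, $s_t$ is uniform on $I_t$. It is one of these coordinates with probability at least $B/(64n)$. Summing over $i$ and $t$ proves the lemma. ∎

### D.3 Outputs avoid deleted and unqueried directions

Strengthen the oracle so that a call to a relay point of type $i$ returns $U_ix$ and $U_i^\top y_i$. These determine the value and the gradient. Let $q_i$ be the number of such calls over the whole run. Let $V_i$ be the span of the vectors $x$ and $U_i^\top y_i$ in those calls, so that $\dim V_i\le2q_i$.

For $t<n$, call $(i,t)$ *faulty* if either of the following holds:

(a) $\|(P_{A_0}-P_{A_t})p_{i,t}\|>\zeta$;

(b) $q_i\le n$ and $\|P_{A_0}P_{V_i^\perp}p_{i,t}\|>\zeta$.

**Lemma 5.** The expected number of faulty pairs is at most $mB/256$.

*Proof.* *Event (a).* First suppose the model is drawn from $\nu_{S_t}$. Given $S_t$, which determines the $U_i$ and the surviving $a_s$, the vector $p_{i,t}$ is then independent of the deleted vectors. Also given $S_t$, the space $A_0\cap A_t^\perp$ is a uniformly random $t$-dimensional subspace of $A_t^\perp$. Hence
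$$\mathbb E\|(P_{A_0}-P_{A_t})p_{i,t}\|^2\le\frac n{d_0-2n}.$$
For a fixed instance and stream, (a) describes a measurable set of models. Apply Definition 2 to this set and average. By Markov's inequality, the actual scheme satisfies
$$\Pr(\text{a})\le\frac{3n}{(d_0-2n)\zeta^2}+\delta.$$

*Event (b).* Condition on all randomness other than $U_i$, and on all answers concerning $U_i$. This fixes $q_i$, $V_i$, $y_{i,t}$ and the restriction of $U_i$ to $V_i$.

The rest of $U_i$ is a uniformly random isometry from $V_i^\perp$ onto $(U_iV_i)^\perp$. This follows by induction over the revealed products. A Haar isometry, conditioned on the image or preimage of one given vector, is Haar between the orthogonal complements.

Consequently $P_{V_i^\perp}p_{i,t}=U_i^\top P_{(U_iV_i)^\perp}y_{i,t}$ is uniform on a sphere of radius at most 1 in $V_i^\perp$. If $q_i\le n$, this space has dimension at least $d_0-2n$. Since $\dim A_0=2n$, Markov's inequality gives
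$$\Pr(\text{b})\le\frac{2n}{(d_0-2n)\zeta^2}.$$

By the choice of $d_0$, each pair is faulty with probability at most $1/n+\delta$. The expected total is at most $m(1+n\delta)\le mB/256$. ∎

### D.4 Pivots force queries

**Lemma 6.** If block $i$ has $r$ pivots that are not faulty, then $q_i\ge r/4$.

*Proof.* Since $r\le n$, we may assume $r\ge1$ and $q_i\le n$. Let $t_1<\dots<t_r$ be the times of these pivots. Form the $r\times r$ matrix
$$\Theta_{jk}=\theta^{i,t_j}_{s_{t_k}}.$$
If $k<j$, the point $s_{t_k}$ has been deleted by time $t_j$, so $\Theta_{jk}=0$. Thus $\Theta$ is triangular and $|\det\Theta|\ge\gamma^r$. By (6), its rows have norm at most 1, so its singular values are at most $\sqrt r$.

Define $\tilde\Theta$ in the same way from the coefficient vectors of $P_{A_0}P_{V_i}p_{i,t_j}$. Its rows lie in a linear image of $V_i$, so its rank is at most $2q_i$. For any $p$,
$$P_{A_t}p-P_{A_0}P_{V_i}p=P_{A_0}P_{V_i^\perp}p-(P_{A_0}-P_{A_t})p.$$
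The chosen pairs are not faulty, so by (6) every row of $\Theta-\tilde\Theta$ has norm at most $2\zeta$.

Suppose $q_i<r/4$. Then $\tilde\Theta$ has rank below $r/2$, so at least $r/2$ singular values of $\Theta$ are at most $2\zeta\sqrt r$. This gives
$$|\det\Theta|\le(2\zeta r)^{r/2}\le(\gamma^2/2)^{r/2}<\gamma^r,$$
a contradiction. ∎

**Proof of Theorem 3.** By Lemmas 4, 5 and 6,
$$\mathbb E\sum_iq_i\ge\frac14\Big(\frac{mB}{128}-\frac{mB}{256}\Big)=\frac{mB}{1024}\ge cN\min\{\kappa,N\}$$
for small enough $c$. Some fixed instance and deletion order have at least this expected cost. The dimension is $(m+1)d_0=O(n^9)$. ∎

**Remark 2.** In this instance, $\|\bar a_t-\bar a_0\|^2\le B/(4n)$. The model $x=\bar a_0$, $y_i=U_i\bar a_0$ therefore stays $\varepsilon$-accurate throughout the stream. Updates are needed only because the model must forget.

## E Population Risk

**Proof of Corollary 1.** (a) We have $N=\min\{G^2/(\mu\varepsilon),G^2D^2/\varepsilon^2\}$. For large enough $C$, the number of slots $M=O(N)$ is at most $n$. Slots drawn without replacement from i.i.d. points are i.i.d. from $P$. Theorems 1 and 2 now apply with the population risk as the objective.

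(b) We turn the given scheme into one for empirical risk. Maintain $n$ slots with replacement from the current dataset $S$. Run the given scheme on the slots, using slot numbers as identifiers. Process each changed slot by a deletion followed by an insertion.

These inner edits are independent of the given scheme's randomness, so the combined scheme is exact. The slots are i.i.d. uniform on $S$, so it is also $\varepsilon$-accurate. An outer edit changes at most one slot in expectation. Training and $n$ deletions therefore cost at most $\tau+2nu$ in expectation, and Theorem 3 gives the claim. ∎
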